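\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[The burn-in for variance-only rates]{Without smoothness, variance-only rates need a burn-in that is superlinear, but at most quadratic, in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
After a burn-in governed by the smoothness of the objective, accelerated stochastic gradient descent converges at a rate whose constant involves the variance of the gradients, but not their size. We study what remains of this property without smoothness. Consider a convex Lipschitz function on $\R^d$, and let $S=\sigma D/\varepsilon$, where $\sigma^2$ is the variance, $D$ the distance to a minimizer, and $\varepsilon$ the accuracy. We give an algorithm which uses $O(S^2)+\widetilde O(dS+d)$ stochastic gradients, with the Lipschitz constant inside a logarithm. The previous bound of this kind was $\widetilde O(dS^2+d)$. We then prove that a mixed term is unavoidable: for $1\ll S\le d$, every algorithm needs $\Omega(dS^{4/13}/\log d)$ gradients, even when the noise is additive and Gaussian. This gives a negative answer to the open problem of Marsden, O'Carroll, Sidford and Zhang, who asked whether $\widetilde O(S^2+d)$ gradients suffice. Up to logarithms, the burn-in therefore lies between $d^{13/11}$ and $d^2$, in both the convex and the strongly convex case.
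\end{abstract}
\maketitle

\section{Introduction}

Laborde and Oberman \cite{LO} showed that Nesterov's method, run with a decreasing learning rate, minimizes an $L$-smooth, $\mu$-strongly convex function at the rate $4\sigma^2/(\mu k)$. Their emphasis is on the constant. It contains the variance $\sigma^2$, but neither $L$ nor the bound on the gradients which appears in the classical rates for stochastic gradient descent (SGD). The constant $L$ survives only in the length of an initial phase, which is of order $\sqrt{L/\mu}$ up to a logarithm.

A rate which does not contain $L$ might hold without smoothness. The initial phase would then have to be paid for by the dimension $d$. With exact gradients, cutting plane methods need about $d$ steps, up to a logarithm, so it is natural to expect a burn-in of that length. We prove that the rate does hold without smoothness, up to a universal factor, and that this expectation about the burn-in is false.

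\subsubsection*{Notation} We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line. The notation $\widetilde O$ hides powers of logarithms of the parameters. A minimizer of $f$ is denoted by $x^*$, and $f^*=f(x^*)$.

\subsection{Stochastic gradients}
Let $f:\R^d\to\R$ be convex. A call to the oracle at $x$ returns, using fresh randomness, a vector $\widehat g=g(x)+e$, where $g(x)\in\partial f(x)$ and
\begin{equation}\label{noise}
\E e=0,\qquad \E|e|^2\le\sigma^2,\qquad \E\ip eu^2\le s^2|u|^2\quad\text{for all }u\in\R^d.
\end{equation}
The law of $e$ may depend on $x$. The third condition is not an additional assumption, since it always holds with $s=\sigma$. Methods may be randomized and may use the parameters of the problem. Their cost is the number of oracle calls.

Suppose that $f$ is $G$-Lipschitz and $|x^*|\le D$. For a target accuracy $\varepsilon$, put
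\[
S=\frac{\sigma D}{\varepsilon},\qquad \Lambda=\log\Big(2+\frac{GD}{\varepsilon}\Big).
\]
SGD needs $O(S^2+G^2D^2/\varepsilon^2)$ calls. The first term cannot be improved, even in dimension one \cite{NY,ABRW}. When $\sigma=0$, the second term can be replaced by $O(d\Lambda)$ \cite{Levin,Newman}.

Marsden, O'Carroll, Sidford and Zhang \cite[Open Problem 1]{MOSZ} asked whether $\widetilde O(S^2+d)$ calls suffice for differentiable convex Lipschitz functions under the variance bound alone. They proved that this is so when the noise satisfies a tail bound at scale $\sigma/\sqrt d$ in every direction. Under the variance bound they obtained $\widetilde O(dS^2+d)$.

\subsection{Upper and lower bounds}
Our first result removes the dimension, and all logarithms, from the coefficient of $S^2$.

\begin{theorem}\label{thm:upper}
Let $f$ be convex, and $G$-Lipschitz on a given closed ball $\mathcal B$ of radius $D$. Assume \eqref{noise}. There is a method which returns $\widehat x\in\mathcal B$ with $\E f(\widehat x)-\min_{\mathcal B}f\le\varepsilon$, and whose expected number of calls is at most
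\begin{equation}\label{upper}
C\Big(\frac{\sigma^2D^2}{\varepsilon^2}+d\Lambda\Big(1+\frac{sD}{\varepsilon}\Big)\Big).
\end{equation}
With a deterministic budget of the same order, the error is at most $\varepsilon$ with probability at least $9/10$.
\end{theorem}

Taking $s=\sigma$ gives $O(S^2+d\Lambda(1+S))$, which is optimal up to a constant once $S\ge d\Lambda$. Taking $s=\sigma/\sqrt d$ gives the isotropic bound $\widetilde O(S^2+d)$ of \cite{MOSZ}, assuming second moments only.

Our second result settles the open problem.

\begin{theorem}\label{thm:lower}
Suppose that $C\le S\le d$. Consider any method which makes at most
\[
c\,\frac{d\,S^{4/13}}{\log d}
\]
calls, anywhere in $\R^d$. There are a convex $C^1$ function $f$, which is $(d\varepsilon/D)$-Lipschitz and has a minimizer of norm at most $D$, and an oracle of variance at most $\sigma^2$, for which
\[
\PP\big(f(\widehat x)-f^*\le\varepsilon\big)<1/3.
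\]
The noise is Gaussian, its law does not depend on $x$, and this law is known to the method.
\end{theorem}

At $S=\sqrt d$, the bound proposed in \cite{MOSZ} is $\widetilde O(d)$, whereas $\Omega(d^{15/13}/\log d)$ calls are necessary. Table~\ref{table} compares the results.

\begin{table}[h]
\caption{Number of stochastic gradients for accuracy $\varepsilon$ in the convex case, with $S=\sigma D/\varepsilon$ and only the variance bounded.}\label{table}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
SGD \cite{NY} & $O(S^2+G^2D^2/\varepsilon^2)$\\
Accelerated SGD, for $L$-smooth $f$ \cite{Lan} & $O(S^2+\sqrt{LD^2/\varepsilon})$\\
Stochastic cutting planes \cite{SZ,MOSZ} & $\widetilde O(dS^2+d)$\\
\hline
Theorem~\ref{thm:upper} & $O(S^2+d\Lambda S+d\Lambda)$\\
Theorem~\ref{thm:lower}, for $C\le S\le d$ & $\Omega(dS^{4/13}/\log d)$\\
\hline
\end{tabular}
\end{table}

In terms of rates, the two theorems read as follows. By the strongly convex case we mean that $f$ is $\mu$-strongly convex, $|x^*|\le D$, and $f$ is $G$-Lipschitz on $\{|x|\le3D\}$.

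\begin{corollary}\label{cor}
Let $\sigma>0$ and $\Lambda_N=\log(2+G\sqrt N/\sigma)$.
\begin{enumerate}
\item[(i)] If $N\ge C(d^2\Lambda_N^2+d\Lambda_N^3)$, then $N$ calls suffice to obtain, with probability $2/3$, the error $C\sigma D/\sqrt N$ in the convex case and $C\sigma^2/(\mu N)$ in the strongly convex case.
\item[(ii)] For every $A\ge1$ there are $c_A,C_A>0$ with the following property. If $C_A\le N\le c_A(d/\log d)^{13/11}$, then no method with $N$ calls guarantees either rate with constant $A$ and probability $2/3$, even when $\Lambda_N\le C_A\log d$.
\end{enumerate}
\end{corollary}

For the smooth functions of \cite{LO} one can take $G=4LD$, so the burn-in in (i) is polylogarithmic in $L$.

We do not determine the power of $S$ in the mixed term, which lies between $4/13$ and $1$. Our algorithm uses exact moments of log-concave densities, and we do not analyze its arithmetic cost. The lower bound uses functions with extremely rapid changes of gradient, so it does not exclude a bound $\widetilde O(S^2+d)$ which also hides powers of $\log L$.

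\subsection{Outline of the approach}
The algorithm maintains a log-concave density, and queries the oracle at its mean. Usually it makes a cheap gradient step. Occasionally it averages a large batch and makes a soft cut. The cuts do not have to locate the minimizer. They only have to make the density narrow in the directions in which the gradients are large, and the gradient steps do the rest. A single Lyapunov function, a relative entropy, accounts for both operations.

For the lower bound we split the variable as $x=(a,b)$, with $a$ of small dimension. The function has a narrow valley in which $b$ is proportional to $Ma$, for a random matrix $M$. Along the valley there are $K$ hidden directions, which can only be found one after another, and only from inside the valley. The noise is placed in the $a$ coordinates, where it conceals $M$. Each new direction therefore forces the method to locate the valley again, at a cost of about $d/\log d$ calls.

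\subsection{Other related work}
The cuts come from the method of centers of gravity \cite{Levin,Newman}, which was used with inexact gradients in \cite{FGV}. The gradient steps are continuous exponential weights. Their analysis by relative entropy is standard, as is the fact that a Gaussian prior yields gradient descent \cite{HEK}. Exponential weights were combined with a shrinking domain, for bandit problems, in \cite{BLE}. What we add is the division of work between the two updates, with a batch size of order $S$ instead of $S^2$.

The chain of hidden directions is due to Nemirovski \cite{Nem}. The separation $K^{-3/2}$ between its stages appears in the lower bound for ball oracles \cite{Ball}. The idea of a wall which makes distant queries uninformative is from \cite{BJLLS}, although our wall is built differently. Masking a chain by a random matrix term is the basis of lower bounds for methods with limited memory \cite{MSSV,Blanchard}. There the method cannot store the matrix. Here its memory is unlimited, and the noise prevents it from learning the matrix.

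\medskip\noindent\textbf{Organization.}
Section~\ref{sec:alg} derives the algorithm. Section~\ref{sec:lyap} gives its Lyapunov analysis and the rates in the convex and strongly convex cases. Section~\ref{sec:hard} constructs the hard function, and Section~\ref{sec:lb} proves the lower bound.

\section{Derivation of the algorithm}\label{sec:alg}

After a translation, we replace $f$ by $f(D\,\cdot)/\varepsilon$. We may thus assume that $\mathcal B$ is the unit ball and $\varepsilon=1$. The quantities $G,\sigma,s$ are each multiplied by $D/\varepsilon$. Until the end of the proof of Theorem~\ref{thm:upper}, $x^*$ denotes a minimizer over $\mathcal B$.

\subsection{Balancing steps and cuts}
Call the standard deviation of $\ip gx$ under the current density the \emph{width} of $g$. Exponential weights reach accuracy one in about $dW^2$ steps if all gradients have width at most $W$. A gradient of larger width can be used for a cut, and about $d$ cuts are needed in total.

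With a batch of size $B$, a cut is misplaced at $x^*$ by about $s/\sqrt B$. This is harmless when it is small compared with $W$. The cost $dW^2+dB$ is then smallest for $B\approx W^2\approx s$. A Gaussian factor in the density keeps the cost of the noise in the gradient steps independent of $d$.

These considerations motivate the parameters
\begin{gather*}
c_0=\frac1{72},\qquad m=d\log(144G+3),\qquad B=\Big\lceil C_0\Big(1+s+\frac{\sigma^2}m\Big)\Big\rceil,\\
W^2=2^{-14}c_0B,\qquad n=\lceil4(B+1)m\rceil.
\end{gather*}
We fix the universal constant $C_0$ large enough that
\begin{equation}\label{params}
W\ge1,\qquad W^2\ge\frac{\sigma^2}{m},\qquad 128W\le B,\qquad 2s\le c_0W\sqrt B.
\end{equation}

\subsection{The algorithm}
All densities are supported on $\mathcal B$. Start from $p_0(x)\propto e^{-m|x|^2/2}$. At iteration $k$, let $x_k$ and $\Sigma_k$ be the mean and covariance of $p_k$, and write $\|u\|_k^2=\ip u{\Sigma_ku}$. All calls in this iteration are made at $x_k$.
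\begin{itemize}
\item \emph{Cut, with probability $1/(B+1)$.} Let $\bar g$ be the average of $B$ calls. Set
\[
p_{k+1}(x)\propto p_k(x)\exp\big(-\ip{\bar g}{x-x_k}_+/W\big).
\]
\item \emph{Gradient step, with probability $B/(B+1)$.} Make two calls, $\widehat g'$ and $\widehat g$. If $\|\widehat g'\|_k>32W$, set $p_{k+1}=p_k$. Otherwise \emph{accept} $x_k$, and set
\[
p_{k+1}(x)\propto p_k(x)\exp\big(-\ip{\widehat g}{x-x_k}/B\big).
\]
\end{itemize}
Stop when $n$ points have been accepted, and return their average $\widehat x$.

\subsection{Properties of the densities}
Each $p_k$ is the product of $e^{-m|x|^2/2}$ and a log-concave function. By the Brascamp--Lieb inequality \cite{BL}, any such density has covariance at most $I/m$. This also applies to its exponential tilts, whose covariances are the Hessians of the logarithmic Laplace transform. Hence
\begin{equation}\label{BL}
\|u\|_k^2\le\frac{|u|^2}m,\qquad \log\int e^{\ip u{x-x_k}}p_k(x)\,dx\le\frac{|u|^2}{2m}.
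\end{equation}

Linear images of log-concave laws are log-concave. A centered real log-concave variable $X$ of variance $\omega^2>0$ satisfies $\PP(X\ge0)\ge1/e$ and $\PP(|X|>t\omega)\le e^{1-t}$, and its density is at most $1/\omega$ \cite[Section 5]{LV}. The tail bound gives $\E|X|^j\le e\,j!\,\omega^j$. It follows that
\begin{equation}\label{LC}
\PP(X\ge\omega/8)\ge\frac15,\qquad\text{and}\qquad \log\E e^X\le6\omega^2\quad\text{if }\omega\le\frac12.
\end{equation}

\section{Analysis of the algorithm}\label{sec:lyap}

\subsection{Dissipation of the Lyapunov function}

\begin{definition}
Let $r=1/(144G+3)$, and let $\nu$ be the uniform density on $(1-r)x^*+r\mathcal B$. Define
\[
E_k=\int\nu\log\frac{\nu}{p_k}\ \ge0.
\]
\end{definition}

On the support of $\nu$ we have $f\le f^*+2Gr\le f^*+c_0$. Since $p_0\ge e^{-m/2}/\operatorname{vol}(\mathcal B)$, we also have $E_0\le m/2+d\log(1/r)\le2m$.

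Write $\E_k$ for the expectation given everything before iteration $k$. Put $g_k=g(x_k)$ and $F_k=f(x_k)-f^*\ge0$. Let $\pi_k$ be the conditional probability that a call $\widehat g'$ at $x_k$ satisfies $\|\widehat g'\|_k\le32W$.

\begin{proposition}\label{prop:diss}
At every iteration,
\[
(B+1)\,\E_k[E_{k+1}-E_k]\le-\pi_kF_k+\frac29\pi_k-\frac1{18}.
\]
\end{proposition}

We treat the two updates separately. If $p_{k+1}\propto p_ke^{-\psi}$, then
\begin{equation}\label{identity}
E_{k+1}-E_k=\int\psi\,\nu+\log\int e^{-\psi}p_k.
\end{equation}
Moreover, by convexity,
\begin{equation}\label{cvx}
\ip{g_k}{x-x_k}\le c_0-F_k\qquad\text{on the support of }\nu.
\end{equation}

\begin{lemma}[Dissipation in a gradient step]\label{lem:step}
Conditionally on the choice of a gradient step,
\[
B\,\E_k[E_{k+1}-E_k]\le-\pi_kF_k+2c_0.
\]
\end{lemma}

\begin{proof}
Acceptance is independent of $\widehat g$. By \eqref{cvx}, the first term of \eqref{identity} therefore has expectation at most $\pi_k(c_0-F_k)/B$.

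For the second term, suppose that $x_k$ is accepted. Write $\widehat g=\widehat g'+(e-e')$, where $e$ and $e'$ are the two errors. Under $p_k$, the variable $2\ip{\widehat g'}{x-x_k}/B$ has standard deviation at most $64W/B\le1/2$. Thus
\begin{align*}
\log\int e^{-\psi}p_k
&\le\frac12\log\int e^{-2\ip{\widehat g'}{x-x_k}/B}p_k
 +\frac12\log\int e^{-2\ip{e-e'}{x-x_k}/B}p_k
 &&\text{by Cauchy--Schwarz}\\
&\le3\Big(\frac{64W}B\Big)^2+\frac{|e-e'|^2}{mB^2}
 &&\text{by \eqref{LC} and \eqref{BL}.}
\end{align*}
The final bound also holds on rejection, when $\psi=0$. Since $\E_k|e-e'|^2\le2\sigma^2\le2mW^2$, its expectation is at most $2^{14}W^2/B^2=c_0/B$.
\end{proof}

\begin{lemma}[Dissipation in a cut]\label{lem:cut}
Conditionally on the choice of a cut,
\[
\E_k[E_{k+1}-E_k]\le2c_0-\tfrac19\mathbf 1\{\|g_k\|_k>16W\}.
\]
\end{lemma}

\begin{proof}
Write $\bar g=g_k+\bar e$. For $x$ in the support of $\nu$, we use \eqref{cvx}, \eqref{noise}, $|x-x_k|\le2$ and \eqref{params} to get
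\[
\E_k\psi(x)\le\frac{c_0+\E_k|\ip{\bar e}{x-x_k}|}{W}\le\frac{c_0+2s/\sqrt B}{W}\le2c_0.
\]
The second term of \eqref{identity} is never positive, because $\psi\ge0$.

Suppose that $\|g_k\|_k>16W$. By \eqref{BL}, $\E_k\|\bar e\|_k^2\le\sigma^2/m\le W^2$. So $\|\bar g\|_k\ge8W$ with probability at least $63/64$. On this event, \eqref{LC} shows that $\psi\ge1$ on a set of $p_k$-measure at least $1/5$. Hence
\[
\log\int e^{-\psi}p_k\le-\frac{1-e^{-1}}5\le-\frac18.
\]
Finally, $\frac{63}{64}\cdot\frac18\ge\frac19$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:diss}]
Weight the two lemmas by the probabilities of the two updates. Since $4c_0=1/18$,
\[
(B+1)\,\E_k[E_{k+1}-E_k]\le-\pi_kF_k-\frac1{18}+\frac19\mathbf 1\{\|g_k\|_k\le16W\}.
\]
If $\|g_k\|_k\le16W$, then Chebyshev's inequality and $\E_k\|e'\|_k^2\le W^2$ give $\pi_k\ge1/2$. So the indicator is at most $2\pi_k$.
\end{proof}

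\subsection{Convergence rate: convex case}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\alpha_k$ be the indicator that $x_k$ is accepted, and let $T$ be the number of iterations. Then $\E_k\alpha_k=\pi_kB/(B+1)$, so that $\E_k\alpha_k\le\pi_k\le2\E_k\alpha_k$.

Sum Proposition~\ref{prop:diss} over $k<\min(T,t)$. Use that the Lyapunov function is nonnegative and that at most $n$ points are accepted, and let $t\to\infty$. By monotone convergence,
\[
\E\sum_{k<T}\alpha_kF_k+\frac{\E T}{18}\le(B+1)E_0+\frac49n\le n.
\]
Thus $\E T\le18n$, and $\E f(\widehat x)-f^*\le1$ by convexity. Each iteration makes at most three calls in conditional expectation. The expected total is therefore $O(mB)=O(\sigma^2+m(1+s))$, which is \eqref{upper} after undoing the scaling.

For the last assertion, run the method with accuracy $\varepsilon/20$. Abort it, returning the center of $\mathcal B$, if it exceeds twenty times the bound on its expected number of calls. Markov's inequality bounds each of the two failure probabilities by $1/20$.
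\end{proof}

\subsection{Convergence rate: strongly convex case}
We restart on shrinking balls, using the classical majority rule of \cite{NY}.

\begin{proposition}\label{prop:sc}
In the strongly convex case, put $S'=\sigma/\sqrt{\mu\varepsilon}$ and $\Lambda'=\log(2+G/\sqrt{\mu\varepsilon})$. Then $C(S'^2+d\Lambda'S'+d\Lambda'^3)$ calls suffice for error $\varepsilon$ with probability $2/3$.
\end{proposition}

\begin{proof}
Let $D_j=2^{-j}D$, and let $J$ be the least nonnegative integer with $\mu D_J^2\le\varepsilon$. Comparing $f^*$ with the value at distance $2D$ from $x^*$ gives $\mu D\le G$. Hence $J\le C\Lambda'$.

Set $z_0=0$. For $j<J$, make $10(J-j)$ independent runs of the fixed budget method of Theorem~\ref{thm:upper}, on the ball of radius $D_j$ about $z_j$, with accuracy $\mu D_j^2/72$. Let $z_{j+1}$ be an output which is within $D_j/3$ of more than half of the outputs. If there is none, set $z_{j+1}=z_j$.

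Suppose that $|z_j-x^*|\le D_j$. The ball then contains $x^*$ and lies in $\{|x|\le3D\}$. By strong convexity, each output is within $D_j/6$ of $x^*$ with probability at least $9/10$. By Hoeffding's inequality, this holds for more than half of the outputs, except with probability $e^{-3(J-j)}$. In that case $|z_{j+1}-x^*|\le D_j/3+D_j/6=D_{j+1}$.

Finish with one run on the ball of radius $D_J$ about $z_J$, with accuracy $\varepsilon$. The total failure probability is at most $1/10+\sum_{i\ge1}e^{-3i}<1/3$. In stage $j\le J$, the parameters of Theorem~\ref{thm:upper} satisfy $S\le C2^{-(J-j)}S'$ and $\Lambda\le C\Lambda'$. Summing \eqref{upper} over all runs gives $C(S'^2+d\Lambda'S'+d\Lambda'(1+J^2))$ calls.
\end{proof}

\section{Derivation of the hard function}\label{sec:hard}

\subsection{Parameters}
Assume $C\le S\le d$, with $C$ large. In particular $d$ is large. Let $K$ be the largest integer such that $2^{27}K^{13/2}\le S^2$. Then $K\ge2$ and $cS^{4/13}\le K\le d^{4/13}$. The notation of this section and the next is independent of that used for the algorithm. Set
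\[
q=\lceil2^{11}K^{5/2}\log d\rceil,\qquad n=d-q,\qquad N=\Big\lfloor\frac{(K-1)n}{4\log(4d)}\Big\rfloor.
\]
We have $2K\le q\le d/2$ and $N\ge c\,dS^{4/13}/\log d$. Set also
\[
\gamma=K^{-3/4},\qquad \kappa=\frac\gamma8,\qquad \delta=\frac{\kappa}{\sqrt K},\qquad
\theta=\gamma K\kappa=\frac1{8\sqrt K},\qquad \lambda=16K,\qquad \beta=4\sqrt d.
\]
By scaling, it is enough to prove Theorem~\ref{thm:lower} for $D=1$ and $\varepsilon=\theta/2$, and for methods which make exactly $N$ calls.

Write $x=(a,b)\in\R^q\times\R^n$. The oracle returns $\nabla f(x)+(e,0)$, where
\[
e\sim\mathcal N(0,\tau^2I_q),\qquad \tau^2=2\lambda^2N/n.
\]
Its variance is admissible, since
\[
q\tau^2\le2^{19}K^{11/2}=2^{27}K^{13/2}\varepsilon^2\le\sigma^2.
\]

\subsection{The wall}
Let $v_1,\dots,v_K$ be a uniformly random orthonormal family in $\R^q$. For $1\le J\le K$, define
\begin{align*}
U_J&=\{u\in\R^q:\ |u|\le1,\ |\ip u{v_i}|\le\delta\text{ for all }i\le J\},\\
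w_J(a)&=\kappa+\max_{u\in U_J}\Big(\ip au-\frac\kappa2|u|^2\Big).
\end{align*}
Let $u_J(a)$ be the unique maximizer. The function $w_J$ is convex and $C^1$, with $w_J\ge\kappa$ and $\nabla w_J=u_J$. The wall is $w=w_K$. The next lemma shows that it controls the part of $a$ outside the known directions, and that it can usually be evaluated from those directions alone.

\begin{lemma}\label{lem:wall}
The component of $a$ orthogonal to $v_1,\dots,v_J$ has norm at most $w_J(a)$. If, in addition,
\begin{equation}\label{generic}
|\ip{u_J(a)}{v_i}|\le\delta\qquad\text{for all }i>J,
\end{equation}
then $w(a)=w_J(a)$, $\nabla w(a)=u_J(a)$, and $|\ip a{v_i}|\le\delta w(a)$ for all $i>J$.
\end{lemma}

\begin{proof}
Write $u=u_J(a)$. The origin is interior to $U_J$, so the optimality conditions give
\[
a=(\kappa+t)u+\sum_{i\le J}z_iv_i,\qquad t\ge0,\qquad t(1-|u|)=0,\qquad z_i\ip u{v_i}\ge0.
\]
Taking the inner product with $u$ shows that $w_J(a)\ge\kappa+t$. This gives the first assertion, and also $|\ip a{v_i}|\le w_J(a)|\ip u{v_i}|$ for $i>J$. Under \eqref{generic} we have $u\in U_K\subset U_J$, so $u$ is also the maximizer over $U_K$.
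\end{proof}

\subsection{The function}
Let $M$ be an independent $n\times q$ matrix of independent standard Gaussian entries, with rows $M_i$. Define the \emph{chain pieces} and the \emph{row pieces} by
\begin{align*}
h_j(a,b)&=\ip{v_j}a+\gamma(K+1-j)\,w(a), &&1\le j\le K,\\
\ell_i^\pm(a,b)&=\pm\lambda\big(\beta b_i-\ip{M_i}a\big)-\theta, &&1\le i\le n.
\end{align*}
There are at most $2d$ pieces, all convex and $C^1$. The hard function is their maximum, modified slightly to make it differentiable.

Give each piece $P$ an independent offset $\zeta_P$, uniform on $[0,\delta\kappa]$. Note that $\delta\kappa\le\theta/8$. Fix $\rho\in(0,\delta\kappa]$ so small that
\begin{equation}\label{rho}
(4d)^N\,N\,(2d)^2\,\frac{4\rho}{\delta\kappa}\le\frac1d.
\end{equation}
With independent variables $\xi_P$ uniform on $[-1,1]$, define
\begin{equation}\label{f}
f(x)=\E_\xi\max_P\big(P(x)+\zeta_P+\rho\,\xi_P\big).
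\end{equation}
At each $x$, the maximum is attained by a single piece for almost every $\xi$. So $f$ is convex and $C^1$, and its gradient is a convex combination of the gradients of the pieces. We have $f\ge\max_PP$. If one value $P(x)+\zeta_P$ exceeds all the others by more than $2\rho$, then $\nabla f(x)=\nabla P(x)$.

\begin{proposition}\label{prop:admissible}
We always have $f^*\le-3\theta/4$. With probability at least $1-de^{-d/2}$, the function $f$ is $d\varepsilon$-Lipschitz and has a minimizer of norm at most one.
\end{proposition}

\begin{proof}
Keeping only the row pieces in \eqref{f}, we obtain a function $\varphi(\beta b-Ma)\le f(a,b)$. It satisfies $\varphi(z)\ge\lambda\|z\|_\infty-\theta$ and $\varphi(0)\le-3\theta/4$. So $\varphi$ has a minimizer $z^*$ with $\|z^*\|_\infty\le1$. Put
\[
a^*=-\frac1{2\sqrt K}\sum_{j=1}^Kv_j,\qquad b^*=\frac{Ma^*+z^*}\beta.
\]
Then $w(a^*)\le\kappa+\delta\sqrt K/2=3\kappa/2$, and so $h_j(a^*,b^*)\le-4\theta+3\theta/2$. At every point, some row piece is at least $-\theta$. The chain pieces therefore never attain the maximum in \eqref{f} at $(a^*,b^*)$. Consequently $f(a^*,b^*)=\varphi(z^*)$, and this point minimizes $f$.

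By Gaussian concentration, $|Ma^*|\le\sqrt d$ and all $|M_i|\le2\sqrt d$, except with probability at most $(n+1)e^{-d/2}$. In that case $|a^*|,|b^*|\le1/2$. The chain pieces are $2K$-Lipschitz, and the row pieces are $96K\sqrt d$-Lipschitz. Finally, $96K\sqrt d/\varepsilon\le1536\,d^{25/26}\le d$ for large $d$.
\end{proof}

\section{Analysis of the hard function}\label{sec:lb}

\subsection{Progress along the chain}
Fix a method and condition on its internal randomness, so that it is deterministic. Probabilities refer to $V=(v_1,\dots,v_K)$, to $M$, to the offsets, and to the noise vectors $e_1,\dots,e_N$. We compare the true run with a run which exposes the $v_j$ one at a time.

\begin{definition}[Simulated run]
Keep a counter $J$, initially equal to one. At the $t$-th query $(a,b)$, compute $\omega=w_J(a)$ and $u=u_J(a)$. While processing this query, evaluate the chain pieces and their gradients with $\omega$ and $u$ in place of $w(a)$ and $\nabla w(a)$.
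\begin{enumerate}
\item Suppose that $J<K$, and that $h_1,\dots,h_J$ and all the row pieces are at most
\begin{equation}\label{threshold}
\big(2\delta+\gamma(K-J)\big)\,\omega.
\end{equation}
Then \emph{mark} the query, name it $(a^J,b^J)$, and increase $J$ by one.
\item With the updated counter, select among $h_1,\dots,h_J$ and the row pieces one with the largest value plus offset, breaking ties in a fixed order. Return its gradient plus $(e_t,0)$.
\end{enumerate}
\end{definition}

For the marked queries, put
\[
\Delta_j=\dist\big(a^j,\spn(a^1,\dots,a^{j-1})\big).
\]

The \emph{record} of a simulated run lists, for each query, whether it was marked and which piece was selected. There are at most $(4d)^N$ possible records. Each fixed record defines a \emph{forced run}, in which marks and selections are read from the record instead of being computed. The simulated run coincides with the forced run of its own record. Forced runs are useful because they involve no comparisons between pieces.

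\begin{proposition}\label{prop:fail}
With probability $1-o(1)$ as $d\to\infty$, uniformly over methods and over $K$, the output of the true run satisfies $f(\widehat x)>0$.
\end{proposition}

We split the proof into three lemmas. Let $L_j$ be the span of the projections of $a^1,\dots,a^{j-1}$ onto $\{v_1,\dots,v_{j-1}\}^\perp$. Let $\mathcal G$ be the event that the following three conditions hold.
\begin{enumerate}
\item[(a)] Condition \eqref{generic} holds at every query of the simulated run and at its output, where $J$ is the counter at the time the point is chosen.
\item[(b)] For every value $j$ reached by the counter, the projection of $v_j$ onto $L_j$ has norm at most $\gamma/8$.
\item[(c)] At no query of any forced run are two of the true values $P+\zeta_P$ within $2\rho$ of each other.
\end{enumerate}

\begin{lemma}[The simulation is faithful]\label{lem:faithful}
We have $\PP(\mathcal G)\ge1-2/d$. On $\mathcal G$, the true and simulated runs coincide.
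\end{lemma}

\begin{proof}
Condition on $M$, the offsets and the noise. The event that a given point of the run is chosen with counter $J$ is determined by $v_1,\dots,v_J$, and on that event so is the point. Likewise, the event that the counter reaches $j$, and the space $L_j$, are determined by $v_1,\dots,v_{j-1}$.

Given $v_1,\dots,v_J$, each later $v_i$ is uniform on the unit sphere of their orthogonal complement, which has dimension at least $q/2$. By concentration on the sphere, its inner product with a given vector of norm at most one exceeds $\delta$ in absolute value with probability at most $2e^{-q\delta^2/4}\le2d^{-8}$. Apply this to the vectors $u_J(a)$ in (a), and to an orthonormal basis of each $L_j$. There are at most $3d^3$ inner products to consider, and $\sqrt K\delta=\gamma/8$. So (a) and (b) both hold, except with probability at most $1/d$.

A forced run does not depend on the offsets. At any of its queries, a given pair of pieces therefore violates (c) with probability at most $4\rho/(\delta\kappa)$. By \eqref{rho}, condition (c) fails with probability at most $1/d$.

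Now work on $\mathcal G$, and consider a query made with counter $J$. By Lemma~\ref{lem:wall}, the values and gradients used by the simulation are the true ones. Moreover, for $j>J$,
\begin{equation}\label{future}
|h_j-\gamma(K+1-j)\omega|\le\delta\omega.
\end{equation}
All offsets lie in $[0,\delta\omega]$. If $J<K$ and the query is not marked, some available piece exceeds \eqref{threshold}. By \eqref{future}, it exceeds $h_j+\zeta_{h_j}$ for all $j>J$. If the query is marked, then $h_{J+1}$ becomes available, and it exceeds $h_j+\zeta_{h_j}$ for all $j>J+1$, since $\gamma>3\delta$.

In every case, the selected piece has the largest value plus offset among all pieces. By (c), its gradient is $\nabla f$. Induction over the queries completes the proof.
\end{proof}

\begin{lemma}[Marked queries are new points of the valley]\label{lem:marked}
On $\mathcal G$, every marked query satisfies
\begin{equation}\label{match}
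\Delta_j>0,\qquad |\beta b^j_i-\ip{M_i}{a^j}|\le\Delta_j/4\quad\text{for all }i\le n.
\end{equation}
\end{lemma}

\begin{proof}
Write $\omega=w_j(a^j)$ and $y=-\ip{v_j}{a^j}$. Comparing $h_j$ with \eqref{threshold} gives
\[
y\ge(\gamma-2\delta)\omega\ge\tfrac34\gamma\omega.
\]
Let $a'$ be the projection of $a^j$ onto $\{v_1,\dots,v_{j-1}\}^\perp$. Then $\dist(a',L_j)\le\Delta_j$, and $|a'|\le y+\omega$ by Lemma~\ref{lem:wall}. Splitting $a'$ along $L_j$ and using (b), we get $y\le\Delta_j+\frac\gamma8(y+\omega)$. Since $\gamma\le1$,
\[
\Delta_j\ge\tfrac78y-\tfrac18\gamma\omega\ge\tfrac12\gamma\omega>0.
\]
Both the threshold \eqref{threshold} and $\theta=\gamma K\kappa$ are at most $\gamma K\omega$. Comparing the row pieces with \eqref{threshold} therefore gives
\[
|\beta b^j_i-\ip{M_i}{a^j}|\le\frac{2\gamma K\omega}\lambda=\frac{\gamma\omega}8\le\frac{\Delta_j}4.\qedhere
\]
\end{proof}

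\begin{lemma}[The noise conceals the valley]\label{lem:count}
The probability that the simulated run has $K-1$ marked queries, all satisfying \eqref{match}, is at most $e^{-(K-1)n/4}$.
\end{lemma}

\begin{proof}
Fix a record with $K-1$ marks and consider its forced run. We do not condition on this being the record of the simulated run. Let $t_i$ be the number of times that the record selects $\ell_i^+$ or $\ell_i^-$. At such a time $t$, the first block of the answer is
\[
Y_t=\mp\lambda M_i+e_t,
\]
and the second block is deterministic. In particular, $Y_t$ does not depend on the query.

Condition on $V$, on all these $Y_t$, and on the noise at the remaining times. This determines every query of the forced run. The rows $M_i$ are conditionally independent and Gaussian, with covariances
\[
\big(1+t_i\lambda^2/\tau^2\big)^{-1}I_q.
\]
Since $\sum_it_i\le N$, at least $n/2$ rows have $t_i\le2N/n=\tau^2/\lambda^2$. Their conditional covariances are at least $I_q/2$.

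Take one of these rows. If we also condition on $\ip{M_i}{a^1},\dots,\ip{M_i}{a^{j-1}}$, then $\ip{M_i}{a^j}$ is Gaussian with variance at least $\Delta_j^2/2$. When $\Delta_j>0$, it falls in a prescribed interval of length $\Delta_j/2$ with probability at most $1/(2\sqrt\pi)<1/e$. Multiplying over $j$ and over these rows, we find that all marked queries of the forced run satisfy \eqref{match} with probability at most $e^{-(K-1)n/2}$.

There are at most $(4d)^N\le e^{(K-1)n/4}$ records, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
By the three lemmas, with probability at least $1-2/d-e^{-n/4}$, the event $\mathcal G$ holds and the final counter is less than $K$. Condition (a) and Lemma~\ref{lem:wall}, applied at $\widehat x=(a,b)$, then give
\[
f(\widehat x)\ge h_K(\widehat x)\ge(\gamma-\delta)w(a)>0.\qedhere
\]
\end{proof}

\subsection{The lower bound and the burn-in}

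\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $f^*\le-3\theta/4<-\varepsilon$, Proposition~\ref{prop:fail} shows that the method reaches accuracy $\varepsilon$ with probability $o(1)$. This remains true after averaging over its internal randomness. By Proposition~\ref{prop:admissible}, $f$ has the required properties with probability $1-o(1)$. For large $d$, there is therefore an admissible $f$ on which the method succeeds with probability less than $1/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (i), apply Theorem~\ref{thm:upper} with $s=\sigma$ and $S=c\sqrt N$, or Proposition~\ref{prop:sc} with $S'=c\sqrt N$. The logarithmic factors are at most $\Lambda_N$. For small $c$, the assumption on $N$ makes the budget at most $N$.

For (ii) in the convex case, take $\varepsilon=A\sigma D/\sqrt N$, so that $S=\sqrt N/A$. In the stated range of $N$, with suitable $c_A$ and $C_A$, we have $C\le S\le d$ and $N\le c\,dS^{4/13}/\log d$. Theorem~\ref{thm:lower} applies, and its instance has $G\sqrt N/\sigma=Ad$.

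In the strongly convex case, take $S^2=N/(2A)$ and $\mu=\varepsilon/D^2$. Replace the function $f$ of Theorem~\ref{thm:lower} by $f+\frac\mu2|\cdot|^2$. One call to its oracle is simulated by one call for $f$. Its minimizer has norm at most $D$, and it is $((d+3)\varepsilon/D)$-Lipschitz on $\{|x|\le3D\}$. A point with error $A\sigma^2/(\mu N)=\varepsilon/2$ for this function has error at most $\varepsilon$ for $f$. Theorem~\ref{thm:lower} again gives the conclusion.
\end{proof}

\end{document}
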